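# Variance-Reduced Underdamped Langevin Simulation without Smooth Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pathwise approximation of the $d$-dimensional underdamped Langevin diffusion (ULD) whose smooth, strongly convex potential is a sum of $N$ components. If each component has at most a $1/N$ share of the curvature, $\Theta(N+N^{2/3}d^{1/3}\varepsilon^{-2/3})$ component gradients are known to be needed for accuracy $\varepsilon$. We ask what happens when the component Hessians are bounded on one side only, for example when the components are convex and only their sum has a prescribed smoothness constant. We give a method that uses
$$O\big(N\log^2(2N)+\min(N,d)^{1/3}N^{2/3}d^{1/3}\varepsilon^{-2/3}\big)$$
gradients. It learns importance weights for a whole stretch of the trajectory from a few Gaussian probes. We prove that the second term is optimal up to a constant, and that $\Omega(N)$ gradients are always needed. Variance reduction gains nothing in the worst case if the one-sided bound is dropped, or if components are chosen without looking at their gradients.

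## 1 Introduction

ULD underlies many algorithms for log-concave sampling, and the cost of simulating it is well understood when full gradients are used. The randomized midpoint method (RMM) [2] reaches accuracy $\varepsilon$ with $O(D)$ full gradients, where
$$D:=d^{1/3}\varepsilon^{-2/3},$$
and this is optimal [3]. For a potential $f=\sum_{i=1}^Nf_i$, that amounts to $O(ND)$ component gradients. Hu, Huang and Huang [1] lowered the cost to $O(N+N^{2/3}D)$ with their SVRG-ALUM and SAGA-ALUM methods, and proved a matching lower bound.

The smoothness assumption and the problem class printed in [1] require only $\nabla^2f_i\preceq(L/N)I$. The proof of the upper bound, at inequality (91) there, also uses $\nabla^2f_i\succeq-(L/N)I$. The two-sided reading is presumably the intended one, but the difference is substantial. Under a one-sided bound, a single component can carry curvature of order $L$, and which component does so can change along the trajectory. The same happens for a smooth sum of convex losses with sharp bends. This suggests a question:

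> *Does variance reduction need smooth components, or is a one-sided curvature bound enough?*

One side is enough, but it requires a different algorithm and changes the dependence on dimension. Our contributions are as follows.

1. We construct an unbiased gradient estimator along an arbitrary given path. It uses $O(1)$ component gradients per point, after an overhead of $O(N\log 2N)$, and needs no component smoothness constants (Theorem 1).
2. We use it to simulate ULD at the cost stated in the abstract (Theorem 2). More generally, $\min(N,d)$ can be replaced by any smaller bound $r\ge1$ on $\sup_x\sum_i\|\nabla^2f_i(x)\|/L$.
3. We prove that the $\varepsilon$-dependent term is optimal for every $N$, $d$ and $r$ (Theorem 3). Adaptive choice of components and the one-sided bound are both necessary (Theorem 4). The additive term cannot be reduced to $O(N)$ uniformly in these parameters (Theorem 5).

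**Table 1:** Component gradient complexity at fixed horizon and condition number. Here $\varrho=\min(N,d)$.

| Component Hessian bound | Choice of components | Lower bound | Upper bound |
|---|---|---|---|
| Two-sided | any | $N+N^{2/3}D$ [1] | $N+N^{2/3}D$ [1] |
| One-sided, previously | any | $N+N^{2/3}D$ [1] | $ND$ [2] |
| One-sided | any | $N+\varrho^{1/3}N^{2/3}D$ (ours) | $N\log^2(2N)+\varrho^{1/3}N^{2/3}D$ (ours) |
| One-sided | oblivious | $ND$ (ours) | $ND$ [2] |
| None | any | $ND$ (ours) | $ND$ [2] |

## 2 Related work

SVRG [4] can sample components in proportion to known global smoothness constants [5]. The resulting bounds involve $\sum_i\sup_x\|\nabla^2f_i(x)\|$. Ours involve $\sup_x\sum_i\|\nabla^2f_i(x)\|$, which can be $N$ times smaller. Sampling weights have also been adapted using local smoothness near the optimum [6] and by online learning [7, 8]. To our knowledge, no earlier result improves on $O(ND)$ in the worst case over the one-sided classes.

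Several of our ingredients have precedents. Jambulapati, Lee, Liu and Sidford [9] sparsify sums of norms using weights obtained by evaluating each norm at random points. Our probes follow that idea, with a covariance built from the trajectory. Novak [10] showed that adaptivity improves randomized integration of monotone functions, a one-dimensional relative of the effect found here. Picard iteration with random midpoints appears in the parallel method of [2].

Theorems 3 and 4 use the classical random-bump method together with the monotone perturbation argument of [3], which [1] adapted to finite sums. Theorem 5 uses a randomly rotated chain in the manner of [11]. Approximation in law is a different problem from ours; see [12] for recent results on midpoint methods.

## 3 Preliminary

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\mathbb L_2}=(\mathbb E|\cdot|^2)^{1/2}$. As in [1], we rescale to $L=1$ and take friction $2$:
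$$dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-2V_t\,dt+2\,dB_t,\qquad X_0=V_0=0.\tag{1}$$
The task is to approximate $X_T$ in $\mathbb L_2$. An algorithm may query $\nabla f_i(x)$, $B_t$ and $\int_0^te^{2s}dB_s$.

**Assumption 1** (The sum). $f=\sum_{i=1}^Nf_i$ with twice differentiable $f_i$, and $mI\preceq\nabla^2f\preceq I$. With $\kappa=1/m$, the mean of $p^*\propto e^{-f}$ has norm at most $\sqrt{\kappa d}$.

**Assumption 2** (One-sided bound). For a known sign $\sigma\in\{+1,-1\}$, every component satisfies $\sigma\nabla^2f_i\succeq-I/N$.

**Assumption 3** (Total curvature). $\sum_i\|\nabla^2f_i(x)\|\le r$ for all $x$, where $r\in[1,\infty]$.

Let $\mathcal U_r^\sigma$ be the class defined by these assumptions, and put
$$\varrho=\min(r,N,d).$$
Assumption 3 is vacuous for $r=\infty$. The class $\mathcal U_\infty^-$ is exactly the class printed in [1, Section 6.1]. The class $\mathcal U_\infty^+$ contains all sums of convex components satisfying Assumption 1. The two-sided class is contained in both $\mathcal U_1^+$ and $\mathcal U_1^-$.

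**Example.** Let $d=1$, and let $\chi$ be a smoothed absolute-value loss with $0\le\chi''\le1$, $\chi''(0)=1$, and $\chi''=0$ outside $(-\frac12,\frac12)$. The components
$$f_i(x)=\frac{m}{2N}x^2+\frac{1-m}{N^2}\chi(Nx-i)$$
describe smoothed median estimation. Each has smoothness constant at least $1-m$, yet Assumptions 2 and 3 hold with $\sigma=+1$ and $r=1$.

To treat both signs together, define the convex functions
$$g_i(x)=\frac{|x|^2}{2N}+\sigma f_i(x),\qquad g=\sum_ig_i .$$
Then $\nabla f(x)=\sigma(\nabla g(x)-x)$. The norm of a positive semidefinite matrix is at most its trace, so
$$\sum_i\nabla^2g_i\preceq2I,\qquad \sum_i\|\nabla^2g_i\|\le\min(1+r,2N,2d)\le2\varrho.\tag{2}$$
We measure curvature through the observable quantity
$$S_i(x,y)=\langle\nabla g_i(y)-\nabla g_i(x),\,y-x\rangle\ge0.$$

## 4 Probe-guided Langevin Underdamped Method (PLUM)

### 4.1 Gradient estimation along a given path

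Let points $y_1,\dots,y_n$ be given, with increments $\Delta_j=y_{j+1}-y_j$. We want to find the components whose gradients change on a stretch of this path, without evaluating every component at every point.

To do so, we evaluate all components at a *probe*, obtained from a Gaussian combination of the increments. By convexity, if $S_i$ is large at a point of the stretch, it is at least as large at the probe with probability at least $0.3$, in any dimension. Components that the probes miss are caught on longer stretches, where more probes are affordable.

**Algorithm 1: Probed gradient estimator**

**Input:** $y_1,\dots,y_n$. Set $\ell_*=\lceil\log_2\log_2(2N)\rceil$.

1. For $\ell=0,\dots,\ell_*$, cut $\{1,\dots,n\}$ into consecutive blocks of $4^\ell N$ indices. The last block may be shorter. Let $x_Q$ be the first point of block $Q$.
2. For each level-$\ell$ block $Q$, draw $16\cdot2^\ell$ probes, each with fresh independent $\zeta_j\sim\mathcal N(0,1)$:
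$$Y=x_Q+4\sqrt{|Q|}\sum_{j:\ j,\,j+1\in Q}\zeta_j\Delta_j .$$
3. Let $w_i^Q$ be the average of $S_i(x_Q,Y)$ over these probes. Set $W^Q=\sum_iw_i^Q$ and $\pi^Q(i)=w_i^Q/W^Q$. If $W^Q=0$, let $\pi^Q$ be uniform.
4. For each $j$, let $Q_0\subseteq\dots\subseteq Q_{\ell_*}$ be the blocks containing $j$. Independently draw $i_j$ from
$$p_j(i)=\sum_{\ell=0}^{\ell_*}2^{-\ell-1}\pi^{Q_\ell}(i)+\frac{2^{-\ell_*-1}}N .$$

**Output:** for each $j$,
$$G_j=\sigma\left(\nabla g(x_{Q_0})+\frac{\nabla g_{i_j}(y_j)-\nabla g_{i_j}(x_{Q_0})}{p_j(i_j)}-y_j\right).$$

**Compared to SVRG.** The control variate is that of SVRG with epoch length $N$. The sampling distribution is new, and computing it requires the path in advance.

### 4.2 Simulation by sweeps

Picard iteration supplies the path in advance. Consider a time window, relabeled $[0,\tau]$, with initial state $(x,v)$. For a force $F$, define
$$V[F]_t=e^{-2t}v-\int_0^te^{-2(t-s)}F_s\,ds+2\int_0^te^{-2(t-s)}dB_s,\qquad X[F]_t=x+\int_0^tV[F]_s\,ds.\tag{3}$$
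The exact diffusion corresponds to $F_s=\nabla f(X_s)$. For piecewise constant $F$, both expressions can be evaluated exactly with two Brownian queries per time point.

**Algorithm 2: PLUM**

**Input:** horizon $T$ and resolution $n$. Set $\tau=T/\lceil2T\rceil$, $K=\lceil\log_2n\rceil$ and $n_k=\lceil\max(C_0N,\,2^{k-K}n)\rceil$, where $C_0$ is an absolute constant fixed in Appendix A.3.

Start at $(x,v)=(0,0)$. On each successive window of length $\tau$:

1. Set $F^0\equiv\nabla f(x)$.
2. For $k=1,\dots,K$:
   - Divide the window into $n_k$ equal cells, and draw an independent uniform time $t_j$ in each.
   - Run Algorithm 1 on $y_j=X[F^{k-1}]_{t_j}$.
   - Let $F^k$ equal $G_j$ on cell $j$.
3. Replace $(x,v)$ by $(X[F^K]_\tau,V[F^K]_\tau)$.

**Output:** the final position $\widehat X$.

## 5 Theoretical analysis

In this section and Appendix A, which contains the proofs, all constants are absolute.

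**Theorem 1.** *Under Assumptions 1 to 3, Algorithm 1 uses $O(n+N\log2N)$ component gradients on any input. Given the probes, the $G_j$ are independent with means $\nabla f(y_j)$. Moreover,*
$$\sum_{j=1}^n\mathbb E|G_j-\nabla f(y_j)|^2\le C\varrho N^2\sum_{j=1}^{n-1}|y_{j+1}-y_j|^2.$$

This is the counterpart of the bounded mean-squared error property of [1] at batch size one.

**Theorem 2.** *Under Assumptions 1 to 3, let $n\ge C(N+\kappa^{2/3}\varrho^{1/3}N^{2/3})$. For every $T>0$, PLUM uses $O\big((1+T)(n+N\log^22N)\big)$ gradient and Brownian queries, and*
$$\|\widehat X-X_T\|_{\mathbb L_2}\le C\kappa\sqrt{\varrho d}\;Nn^{-3/2}.$$

**Corollary 1.** *For $\varepsilon\le\sqrt d$, PLUM approximates $X_T$ to accuracy $\varepsilon$ with*
$$O\Big((1+T)\big(N\log^22N+\kappa^{2/3}\varrho^{1/3}N^{2/3}d^{1/3}\varepsilon^{-2/3}\big)\Big)$$
*queries. For $\varepsilon\le1$, it samples from $p^*$ within 2-Wasserstein distance $\varepsilon\sqrt{d/m}$ with*
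$$O\Big(\log\tfrac{10}{\varepsilon}\,\big(\kappa N\log^22N+\varrho^{1/3}N^{2/3}(\kappa^{5/3}+\kappa^{4/3}\varepsilon^{-2/3})\big)\Big)$$
*queries.*

For $r=O(1)$, as in the example of Section 3, the terms containing $\varepsilon^{-2/3}$ agree with those of [1, Table 3], including the powers of $\kappa$.

## 6 Information-based complexity

### 6.1 Setup

Fix $m\in(0,1)$ and $T>0$. In this section and Appendix B, which contains the proofs, constants depend only on $m$ and $T$.

An algorithm receives the entire Brownian path for free and may use private randomness. It makes at most $n$ adaptive queries $(i,x)\mapsto\nabla f_i(x)$. For a class $\mathcal U$, let
$$e_n^2(\mathcal U)=\inf_{\text{algorithms}}\ \sup_{(f_1,\dots,f_N)\in\mathcal U}\mathbb E|\widehat X-X_T|^2.$$

We call an algorithm *oblivious* if its sequence of component indices does not depend on the gradient answers. Its query points may still depend on them. SVRG-ALUM, SAGA-ALUM and random reshuffling are oblivious.

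Finally, let $\mathcal U^0$ be the class defined by Assumptions 1 and 3 with $r=\min(N,d)$, without Assumption 2.

### 6.2 Lower bounds

**Theorem 3.** *For all $N$, $d$, $r$ and both signs $\sigma$,*
$$e_n^2(\mathcal U_r^\sigma)\ge\begin{cases}c\,d,&n<N/2,\\ c\,\varrho\,dN^2/n^3,&n\ge N/2.\end{cases}$$
*For $\sigma=+1$, the hard instances have convex components.*

**Corollary 2.** *For $\varepsilon^2<cd$, accuracy $\varepsilon$ on $\mathcal U_r^\sigma$ requires $\Omega(N+\varrho^{1/3}N^{2/3}d^{1/3}\varepsilon^{-2/3})$ gradients.*

The next theorem gives two settings in which full gradients are already optimal.

**Theorem 4.** *For $n\ge N/2$, the worst-case mean-squared error is at least $c\,dN^3/n^3$*

*(a) for every oblivious algorithm on $\mathcal U_2^\sigma$, and*

*(b) for every algorithm on $\mathcal U^0$.*

By part (a), the upper bound of [1] needs the two-sided reading of its assumption, even when $d=1$. Our last result concerns the additive term.

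**Theorem 5.** *Let $N$ be sufficiently large, $d\ge N^5$, $r=\log N$ and $\varepsilon=\sqrt d\,N^{-1/4}$. Accuracy $\varepsilon$ on $\mathcal U_r^\sigma$ requires $\Omega(N\log N/\log\log N)$ gradients, although $\varrho^{1/3}N^{2/3}d^{1/3}\varepsilon^{-2/3}=o(N)$.*

## 7 Optimality

**Dependence on $N$, $d$, $r$ and $\varepsilon$.** In the range of Corollary 2, our bounds match up to a constant whenever $\varepsilon\le\sqrt{\varrho d/N}/\log^3(2N)$. Otherwise they match within a factor $O(\log^22N)$. Theorem 5 shows that this factor cannot be removed entirely, but we do not determine the exact additive term.

**What is not claimed.** We do not claim optimality in $\kappa$ or $T$, or for the sampling problem. The lower bounds concern the gradient oracle only. Our bounds count queries rather than arithmetic or memory, the constants are not optimized, and we report no experiments.

## 8 Conclusion

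A one-sided curvature bound lets an algorithm find the components that matter along a trajectory at constant amortized cost. At high accuracy, the best possible speedup over full gradients on $\mathcal U_\infty^\pm$ is $\Theta(\max\{1,N/d\}^{1/3})$. Variance reduction therefore helps on these classes exactly when the number of components is much larger than the dimension, and only if components are chosen adaptively.

## A Proof of the upper bounds

### A.1 Two consequences of convexity

**Lemma 1.** *For all $x,y$ there are numbers $\lambda_i(x,y)\in[0,2]$ such that*
$$|\nabla g_i(y)-\nabla g_i(x)|^2\le\lambda_i(x,y)S_i(x,y),\qquad\sum_i\lambda_i(x,y)\le2\varrho .$$
*Also, $\sum_iS_i(x,y)\le2|y-x|^2$.*

*Proof.* Let $H_i=\int_0^1\nabla^2g_i(x+t(y-x))\,dt\succeq0$ and $\lambda_i=\|H_i\|$. The gradient difference equals $H_i(y-x)$, and $H_i^2\preceq\lambda_iH_i$. The remaining claims follow from (2). ∎

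**Lemma 2.** *Let $Y$ be a probe of block $Q$, and let $j\in Q$. For every $i$,*
$$\mathbb P\big(S_i(x_Q,Y)\ge S_i(x_Q,y_j)\big)\ge0.3.$$

*Proof.* Write $x=x_Q$, $y=y_j$, $z=\nabla g_i(y)-\nabla g_i(x)$ and $S=\langle z,y-x\rangle$. We may assume $S>0$.

The function $\Phi(p)=g_i(p)-g_i(x)-\langle\nabla g_i(x),p-x\rangle$ is convex and nonnegative, with $\Phi(x)=0$ and $\nabla\Phi(y)=z$. Using convexity at $Y$ and then at $y$,
$$S_i(x,Y)=\langle\nabla\Phi(Y),Y-x\rangle\ge\Phi(Y)\ge\Phi(y)+\langle z,Y-y\rangle\ge\langle z,Y-x\rangle-S.$$

The variable $\langle z,Y-x\rangle$ is a centered Gaussian with variance $16|Q|\sum_k\langle z,\Delta_k\rangle^2$, summed over the increments of $Q$. Since $y-x$ is a partial sum of these increments, Cauchy–Schwarz shows that the variance is at least $16S^2$. Hence $\langle z,Y-x\rangle\ge2S$ with probability at least $\mathbb P(\mathcal N(0,1)\ge\frac12)>0.3$. ∎

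### A.2 Proof of Theorem 1

**Cost.** Level $\ell$ has at most $1+n/(4^\ell N)$ blocks, each costing $(16\cdot2^\ell+1)N$ gradients. Since $2^{\ell_*}<2\log_2(2N)$, the total is $O(n+N\log2N)$. The outputs need $n$ more gradients. Conditional independence and unbiasedness are immediate, because every $p_j(i)$ is positive.

**Error at one point.** Fix $j$, with blocks $Q_\ell$ and first points $x_\ell=x_{Q_\ell}$. Put $z_i=\nabla g_i(y_j)-\nabla g_i(x_0)$. Then
$$\mathbb E|G_j-\nabla f(y_j)|^2\le\mathbb E\sum_i\frac{|z_i|^2}{p_j(i)}.$$

Say that level $\ell$ *detects* $i$ if
$$w_i^{Q_\ell}\ge\tfrac1{10}\max\{S_i(x_\ell,y_j),\,S_i(x_\ell,x_0)\}.$$
Both $y_j$ and $x_0$ are points of the block $Q_\ell$. By Lemma 2 and Hoeffding's inequality, the event $\mathcal F_{\ell,i}$ that level $\ell$ fails to detect $i$ satisfies
$$\mathbb P(\mathcal F_{\ell,i})\le2\exp(-2\cdot0.2^2\cdot16\cdot2^\ell)\le2e^{-2^\ell}.$$
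Let $\mathcal F_{-1,i}$ be the sure event, which also satisfies the final bound.

Set $\mu_{\ell,i}=\lambda_i(x_\ell,y_j)+\lambda_i(x_\ell,x_0)$. These numbers are deterministic, and $\sum_i\mu_{\ell,i}\le4\varrho$. If level $\ell$ detects $i$, splitting $z_i$ at $x_\ell$ and applying Lemma 1 gives $|z_i|^2\le20\mu_{\ell,i}w_i^{Q_\ell}$.

Use the first detecting level if there is one, and the uniform part of $p_j$ otherwise:
$$\frac{|z_i|^2}{p_j(i)}\le\sum_{\ell=0}^{\ell_*}\mathbf 1_{\mathcal F_{\ell-1,i}}\,40\cdot2^\ell\mu_{\ell,i}W^{Q_\ell}+\mathbf 1_{\mathcal F_{\ell_*,i}}\,2^{\ell_*+1}N|z_i|^2.\tag{4}$$

Let $\mathcal E(Q)$ be the sum of $|\Delta_k|^2$ over the increments of $Q$. The variable $W^{Q_\ell}$ is independent of $\mathcal F_{\ell-1,i}$, and Lemma 1 gives
$$\mathbb EW^{Q_\ell}\le2\,\mathbb E|Y-x_\ell|^2\le32\cdot4^\ell N\,\mathcal E(Q_\ell).$$

For the last term of (4), put $k=2^{\ell_*}$. Then $N\le2^k$, so $Nke^{-k}\le k(2/e)^k\le C$. Lemma 1 also gives $\sum_i|z_i|^2\le4|y_j-x_0|^2\le4N\mathcal E(Q_0)$. Summing (4) over $i$, we obtain
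$$\mathbb E|G_j-\nabla f(y_j)|^2\le C\varrho N\sum_{\ell=0}^{\ell_*}8^\ell e^{-2^{\ell-1}}\mathcal E(Q_\ell).$$

**Summation.** Each level-$\ell$ block occurs for at most $4^\ell N$ values of $j$, and the blocks of one level are disjoint. The theorem follows because $\sum_\ell32^\ell e^{-2^{\ell-1}}<\infty$. ∎

### A.3 Error on one window

**Lemma 3.** *Let $(X,V)$ be the exact diffusion on a window, started from the algorithm's square-integrable state $(x,v)$. Put $A^2=\mathbb E\int_0^\tau|V_t|^2dt$. There is an absolute constant $C_1\ge1$ such that, with $\eta(n)=C_1\sqrt\varrho\,Nn^{-3/2}$ and $C_0=(8C_1)^{2/3}$,*
$$\sup_{t\le\tau}\|V[F^K]_t-V_t\|_{\mathbb L_2}\le5\eta(n)A.$$

*Proof.* Let $E_k=\sup_{t\le\tau}\|V[F^k]_t-V_t\|_{\mathbb L_2}$. Since $\nabla f$ is 1-Lipschitz, $\tau\le\frac12$ and $\|X_s-x\|_{\mathbb L_2}\le A$, we have $E_0\le A$.

Consider sweep $k$, with cell length $h=\tau/n_k$. Write $\widetilde X=X[F^{k-1}]$ and $\widetilde A=A+E_{k-1}$. Let $l_j$ be the length of the path $\widetilde X$ on cell $j$, and let $\overline G_j$ be the average of $\nabla f(\widetilde X_s)$ on that cell. By Cauchy–Schwarz,
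$$\mathbb E\sum_jl_j^2\le h\widetilde A^2.$$
Moreover, $|y_{j+1}-y_j|\le l_j+l_{j+1}$, and $|\nabla f(\widetilde X_s)-\overline G_j|\le l_j$ on cell $j$.

On cell $j$, split the force error as
$$F_s^k-\nabla f(X_s)=\big(G_j-\overline G_j\big)+\big(\overline G_j-\nabla f(\widetilde X_s)\big)+\big(\nabla f(\widetilde X_s)-\nabla f(X_s)\big).$$
We bound the contribution of each part to the velocity (3) at a fixed time $t$.

*Random part.* Condition on the Brownian path and on everything before this sweep. The variables $\nabla f(y_j)-\overline G_j$ are then independent and centered. The variables $G_j-\nabla f(y_j)$ are independent and centered once we also condition on the sample times and probes. Hence the $G_j-\overline G_j$ are orthogonal in $\mathbb L_2$. By Theorem 1,
$$\sum_j\mathbb E|G_j-\overline G_j|^2\le C\varrho N^2h\widetilde A^2.$$
Their coefficients in (3) are deterministic and at most $h$ in absolute value. This part therefore contributes at most $C\sqrt\varrho\,Nh^{3/2}\widetilde A$.

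*Averaging part.* This part integrates to zero on each complete cell, and the kernel $e^{-2(t-s)}$ varies by at most $2h$ there. At most one cell is incomplete. The contribution is thus at most
$$2h^2\sum_jl_j+h\max_jl_j\le2h\Big(\sum_jl_j^2\Big)^{1/2},$$
whose $\mathbb L_2$ norm is at most $2h^{3/2}\widetilde A$.

*Picard part.* Since $\|\widetilde X_s-X_s\|_{\mathbb L_2}\le sE_{k-1}$, the contribution is at most $\tau^2E_{k-1}/2\le E_{k-1}/8$.

Together, for a suitable $C_1$,
$$E_k\le\tfrac18E_{k-1}+\eta(n_k)(A+E_{k-1}).$$
Because $\varrho\le N$ and $n_k\ge C_0N$, we have $\eta(n_k)\le\frac18$. Also $\eta(n_k)\le2^{3(K-k)/2}\eta(n)$. Therefore
$$E_K\le4^{-K}A+\eta(n)A\sum_{j\ge0}(2^{3/2}/4)^j\le\big(n^{-2}+3.5\,\eta(n)\big)A\le5\eta(n)A.\qquad∎$$

### A.4 Proof of Theorem 2 and Corollary 1

**Contraction.** We use the coupling of [13]. Put $Z=(2X+V,V)$. For two exact solutions with the same Brownian motion, write $\Delta Z=(R,U)$. Then
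$$\max(|\Delta X|,|\Delta V|)\le|\Delta Z|\le2|\Delta X|+2|\Delta V|.$$
Let $H$ be the average of $\nabla^2f$ between the two positions. Then $\dot R=-H(R-U)/2$ and $\dot U=-H(R-U)/2-2U$, so
$$\frac d{dt}|\Delta Z|^2=-R^\top HR+U^\top HU-4|U|^2\le-m|R|^2-3|\Delta V|^2.$$
Consequently,
$$|\Delta Z_t|\le e^{-mt/2}|\Delta Z_0|,\qquad\int_0^\infty|\Delta V_t|^2dt\le\tfrac13|\Delta Z_0|^2.\tag{5}$$

Let $(X^*,V^*)$ be a stationary solution driven by the same Brownian motion as (1). Strong convexity bounds the total variance of $p^*$ by $\kappa d$. Assumption 1 then gives $\mathbb E|X_t^*|^2\le2\kappa d$, and also $\mathbb E|V_t^*|^2=d$. Hence $\|Z_0^*\|_{\mathbb L_2}\le5\sqrt{\kappa d}$.

Let $\delta_k^2$ be the integral of $\mathbb E|V_t-V_t^*|^2$ over window $k$. By (5), $\sum_k\delta_k^2\le9\kappa d$.

**Accumulated error.** Let $b_k$ be the $\mathbb L_2$ error of the algorithm in the variable $Z$ at the start of window $k$, so $b_0=0$. By (5), the quantity $A$ of Lemma 3 is at most $\sqrt d+\delta_k+b_k$. By Lemma 3, the local error in $Z$ is at most $(2\tau+2)\cdot5\eta A\le15\eta A$, where $\eta=\eta(n)$. Thus
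$$b_{k+1}\le e^{-m\tau/2}b_k+15\eta(\sqrt d+\delta_k+b_k).$$

If there is more than one window, then $\tau\ge\frac14$ and $e^{-m\tau/2}\le1-m/10$. The hypothesis on $n$ ensures $15\eta\le m/20$. Since $b_0=0$, in all cases
$$b_{k+1}\le(1-m/20)\,b_k+15\eta(\sqrt d+\delta_k).$$
Summing, with Cauchy–Schwarz for the $\delta_k$, gives
$$b_k\le15\eta\big(20\kappa\sqrt d+\sqrt{20\kappa}\cdot3\sqrt{\kappa d}\big)\le C\eta\kappa\sqrt d.$$

**Cost.** Put $P=N\log2N$. One window costs $\sum_kO(n_k+P)=O(n+P\log n)$ queries. Since $P\log n\le P\log P+n$, this is $O(n+N\log^22N)$. Theorem 2 follows.

For the first part of Corollary 1, take $n\asymp N+\kappa^{2/3}(\varrho d)^{1/3}N^{2/3}\varepsilon^{-2/3}$.

For the second part, take $T=2\kappa\log(10/\varepsilon)$, so that $\|X_T-X_T^*\|_{\mathbb L_2}\le\frac12\varepsilon\sqrt{\kappa d}$ by (5). Then take $n\asymp N+\varrho^{1/3}N^{2/3}(\kappa^{2/3}+\kappa^{1/3}\varepsilon^{-2/3})$. ∎

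## B Proof of the lower bounds

Put $u=(1+m)/2$, $\xi=1-u$ and $\Gamma(t)=te^{-t}$. Equation (1) is equivalent to
$$X_t=\int_0^t\Gamma(t-s)\big[(X_s-\nabla f(X_s))\,ds+2\,dB_s\big].\tag{6}$$
In each proof we bound the average error over a random instance, drawn independently of the Brownian path and the algorithm's randomness.

### B.1 A family of perturbed quadratics

Let $\phi(t)=t^2(1-t)^2$ on $[0,1]$, and $\phi=0$ elsewhere. Then $\phi\in C^1$, $|\phi'|\le1$ and $\int\phi=1/30$. Given positive integers $M$ and $q_1,\dots,q_d$, define
$$b_{a,j}(t)=\frac{\xi}{q_aM}\int_0^t\phi(Ms-j+1)\,ds,\qquad f_\theta(x)=\frac u2|x|^2+\sum_{a=1}^d\sum_{j=1}^M\sum_{l=1}^{q_a}\theta_{a,j,l}\,b_{a,j}(x_a),$$
where $\theta_{a,j,l}=\pm1$. We call each term of the triple sum a *bump*. Its derivative vanishes outside the cell $(\frac{j-1}M,\frac jM)$, and its second derivative is at most $\xi/q_a$ in absolute value.

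Every $f_\theta$ satisfies Assumption 1. Its Hessian is diagonal with entries in $[u-\xi,u+\xi]=[m,1]$. The identity $\mathbb E_{p^*}\nabla f_\theta=0$ bounds each coordinate of the mean by $\xi/u\le1$.

**Lemma 4.** *There are constants $p_0,c_0>0$ and events $\mathcal G_a$ of probability $p_0$, depending only on the Brownian path, with the following property. On $\mathcal G_a$, changing any $\theta_{a,j,l}$ from $+1$ to $-1$ increases coordinate $a$ of $X_T$ by at least $2c_0/(q_aM^2)$, whatever the other signs are.*

*Proof.* The coordinates decouple, so we consider coordinate $a$ alone. Let $Y$ be the solution without bumps. The bumps exert a force of size at most $1$. Hence, for every $\theta$, the position and velocity stay within a constant $C_T$ of those of $Y$ on $[0,T]$. Set
$$\mathcal G_a=\Big\{Y_{T/2}\ge1+C_T,\ \sup_{t\le T}|\dot Y_t|\le R\Big\}.$$
Since $Y_{T/2}$ is a nondegenerate Gaussian, this event has positive probability for large $R$.

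Let $X^\pm$ be the solutions for the two signs, and put $\Delta=X^--X^+$. By (6),
$$\Delta_t=\int_0^t\Gamma(t-s)\big[(1-\alpha_s)\Delta_s+2b_{a,j}'(X_s^+)\big]ds$$
for some $\alpha_s\in[m,1]$. This Volterra equation has a nonnegative kernel and source, so $\Delta\ge0$.

On $\mathcal G_a$, the path $X^+$ crosses $[0,1]$ by time $T/2$ with speed at most $R+C_T$. Therefore
$$\Delta_T\ge Te^{-T}\int_0^{T/2}b_{a,j}'(X_s^+)\,ds\ge\frac{Te^{-T}}{R+C_T}\cdot\frac{\xi}{30\,q_aM^2}.\qquad∎$$

Now draw the signs independently and uniformly. Assign each bump to one component, its *owner*, independently of the signs. Each component also receives a known quadratic $\frac12x^\top A_ix$, where $\sum_iA_i=uI$.

We strengthen the oracle. A query $(i,x)$ reveals the identity and sign of every bump owned by $i$ whose cell contains the corresponding coordinate of $x$. This information determines $\nabla f_i(x)$. Let $R_a$ be the number of bumps revealed on coordinate $a$.

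Condition on the Brownian path, the private randomness, the owners and the answers. The output is then fixed, and the unrevealed signs are still independent and uniform. On $\mathcal G_a$, Lemma 4 shows that each unrevealed sign on coordinate $a$ has covariance at least $c_0/(q_aM^2)$ in absolute value with that coordinate of $X_T$. With $q=\max_aq_a$, Bessel's inequality gives
$$\mathbb E|\widehat X-X_T|^2\ge\frac{c_0^2}{q^2M^4}\sum_a\mathbb E\big[\mathbf 1_{\mathcal G_a}(q_aM-R_a)\big]\ge\frac{c_0^2}{q^2M^4}\Big(p_0M\sum_aq_a-\mathbb E\sum_aR_a\Big).\tag{7}$$

We always take $M=\lceil8n/(p_0N)\rceil$. For $n\ge N/2$, this gives $M\le10n/(p_0N)$.

### B.2 Proof of Theorem 3

**The case $n\ge N/2$.** Let $k=\lfloor\varrho\rfloor$. Split the coordinates into $k$ nearly equal blocks and the components into $k$ nearly equal groups, and pair the blocks with the groups. Each block has at most $2d/k$ coordinates. Each group has between $N/(2k)$ and $2N/k$ components.

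Let $q_a$ be the size of the group paired with coordinate $a$. Give bump $(a,j,l)$ to the $l$-th member of that group. For a component $i$ in a group of size $q'$, let $\Pi$ be the projection onto the paired block, and set
$$A_i=\frac u{q'}\Pi\quad(\sigma=+1),\qquad A_i=\frac1NI-\frac\xi{q'}\Pi\quad(\sigma=-1).$$

In the first case $f_i$ is convex. In the second, $\nabla^2f_i\preceq I/N$. In both cases $\sum_iA_i=uI$ and $\|\nabla^2f_i\|\le1/q'$, so the total curvature is at most $k\le r$.

A query reveals at most $2d/k$ bumps. Hence $\sum_aR_a\le2nd/k$, whereas $p_0M\sum_aq_a\ge4nd/k$. By (7),
$$\mathbb E|\widehat X-X_T|^2\ge\frac{c_0^2k^2}{4N^2M^4}\cdot\frac{2nd}k\ge c\,\frac{\varrho\,dN^2}{n^3}.$$

**The case $n<N/2$.** Draw a uniform index $J$ and a uniform sign $\theta$, and set
$$f_i(x)=\frac u{2N}|x|^2-\mathbf 1_{\{i=J\}}\,\theta u\sum_ax_a.$$
This instance lies in both $\mathcal U_1^+$ and $\mathcal U_1^-$. With probability at least $\frac12$, component $J$ is never queried, and then the output does not depend on $\theta$.

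The two possible values of $X_T$ differ by $2y(T)$ in every coordinate, where $\ddot y+2\dot y+uy=u$ and $y(0)=\dot y(0)=0$. Since $y=\Gamma*(\xi y+u)$, we have $y(T)>0$. The mean-squared error is therefore at least $d\,y(T)^2/2$. ∎

### B.3 Proof of Theorem 4

Take all $q_a=1$. Since $p_0Md\ge8nd/N$, it suffices by (7) to show that $\mathbb E\sum_aR_a\le4nd/N$.

**(a)** For an oblivious algorithm, some index $i_*$ is queried at most $n/N$ times in expectation, regardless of the instance. Give it all the bumps. Set
$$A_i=u\mathbf 1_{\{i=i_*\}}I\quad(\sigma=+1),\qquad A_i=\big(\tfrac1N-\xi\mathbf 1_{\{i=i_*\}}\big)I\quad(\sigma=-1).$$
The instance lies in $\mathcal U_2^\sigma$, and $\mathbb ER_a\le n/N$.

**(b)** Set $A_i=uI/N$ and choose the owners independently and uniformly. At any point, at most $\min(N,d)$ components have a bump with nonzero Hessian. The total curvature is thus at most $u+\xi\min(N,d)\le\min(N,d)$.

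On a fixed coordinate, each query tests at most one bump against one candidate owner. Call a test *early* if fewer than $N/2$ tests of that bump precede it. The owner of an unrevealed bump is conditionally uniform on the untested indices, so an early test reveals it with probability at most $2/N$. At most $2n/N$ bumps receive a test that is not early. Hence $\mathbb ER_a\le4n/N$. ∎

### B.4 Proof of Theorem 5

The instance is a chain of $K$ links. A link is invisible until the previous one has been found, and finding it requires a new search among the components.

**Construction.** Put
$$K=\Big\lfloor\frac{\log N}{20\log\log N}\Big\rfloor,\qquad\delta=N^{-2},\qquad\beta=\frac\xi{24},\qquad\nu(x)=\sqrt{1+|x|^2}.$$
Let $\psi$ vanish on $(-\infty,0]$, with $\psi''(t)=\min(t_+,1)$. Then $t_+-1\le\psi'(t)\le t_+$.

Draw a uniformly random orthonormal system $z_0,\dots,z_K$ and independent uniform indices $J_1,\dots,J_K$. Define $v_k=z_{k-1}-\sigma z_k$, the links $h_k(x)=\psi(\langle v_k,x\rangle-\delta\nu(x))$, and
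$$f_i(x)=\frac1N\Big(\frac u2|x|^2-\frac{\sqrt d}4\langle z_0,x\rangle\Big)+\sigma\beta\sum_{k:\,J_k=i}h_k(x).$$

We check that this instance lies in $\mathcal U_r^\sigma$ for large $N$. With $w_k=v_k-\delta\nabla\nu$,
$$\nabla^2h_k=\psi''\,w_kw_k^\top-\delta\,\psi'\,\nabla^2\nu.$$
The first term is positive semidefinite. The second has norm at most $\sqrt2\,\delta$, because $0\le\psi'\le\sqrt2|x|$ and $\|\nabla^2\nu\|\le1/\nu$. Since $K\delta=o(1/N)$, Assumption 2 holds. The total curvature is at most $1+K\le\log N$.

Next, $\|\sum_kw_kw_k^\top\|\le(2+\delta\sqrt K)^2$. Hence $h=\sum_kh_k$ satisfies $\|\nabla^2h\|\le6$, and $mI\preceq\nabla^2f\preceq I$.

Finally, $|\nabla h(x)|\le6|x|$ and $6\beta\le\frac18$. If $\mu$ is the mean of $p^*$, the identity $\mathbb E_{p^*}\nabla f=0$ gives
$$\tfrac12|\mu|\le\tfrac14\sqrt d+\tfrac18\big(|\mu|+\sqrt{\kappa d}\big),$$
so $|\mu|\le\sqrt{\kappa d}$.

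**The diffusion reaches the last link.** Define $\Psi:\mathbb R^{K+1}\to\mathbb R^{K+1}$ by
$$\Psi_k(a)=\xi a_k+\tfrac14\mathbf 1_{\{k=0\}}+\beta(a_{k-1}-\sigma a_k)_+-\sigma\beta(a_k-\sigma a_{k+1})_+,$$
omitting any term with an index outside $\{0,\dots,K\}$. Its Lipschitz constant is bounded independently of $K$. Let $a(t)$ solve $a=\Gamma*\Psi(a)$.

On the nonnegative orthant, $\Psi_0\ge\frac14$ and $\Psi_k(a)\ge\beta a_{k-1}$ for $k\ge1$, because $2\beta\le\xi$. Picard iteration from zero therefore gives $a\ge0$. Applying these inequalities repeatedly,
$$a_K(T)\ge\frac{\beta^Ke^{-T}T^{2K+2}}{4\,(2K+2)!}=N^{-1/10+o(1)}.$$

For $x\in\mathbb R^d$, put $\bar x=(\langle z_k,x\rangle/\sqrt d)_{k=0}^K$. Differentiating $f$ gives
$$\big|\langle z_k,x-\nabla f(x)\rangle/\sqrt d-\Psi_k(\bar x)\big|\le C\big(1+K\delta\nu(x)\big)/\sqrt d.$$
By (5), $\sup_t\|X_t\|_{\mathbb L_2}\le7\sqrt{\kappa d}$. The noise in (6), projected and rescaled in the same way, has $\mathbb L_2$ norm $O(\sqrt{K/d})$. Grönwall's inequality then yields $\|\bar X_T-a(T)\|_{\mathbb L_2}=O(1/N)$. Hence, with probability $1-o(1)$,
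$$\langle z_K,X_T\rangle-\delta|X_T|\ge\sqrt d\,N^{-1/8}.\tag{8}$$

**The algorithm does not reach it.** Suppose $n\le NK/8$. Consider an ideal oracle with a counter $k$, initially $0$. On a query $(i,x)$, it first increases $k$ by one if $k<K$ and $i=J_{k+1}$. It then answers using only links $1,\dots,k$.

Run the algorithm against this oracle. When the counter equals $k$, each $z_j$ with $j>k$ is conditionally uniform on the unit sphere orthogonal to $z_0,\dots,z_k$. By concentration on the sphere, the next query point or output $x$ satisfies
$$|\langle z_j,x\rangle|\le\delta|x|/2\quad\text{for all }j>k,\tag{9}$$
except with probability $2Ke^{-d\delta^2/16}\le2Ke^{-N/16}$. So (9) holds throughout the run with probability $1-o(1)$.

Under (9), links $k+2,\dots,K$ have zero gradient at $x$. Link $k+1$ is included in the answer whenever it belongs to $f_i$. The ideal and real runs therefore coincide on this event.

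In the ideal run, $J_{k+1}$ is uniform on the indices not tried since the counter reached $k$. The early-test argument of Appendix B.3 bounds the expected final counter by $4n/N\le K/2$. The counter thus ends below $K$ with probability at least $\frac12$.

Consequently, with probability at least $\frac14$, both (8) and $\langle z_K,\widehat X\rangle\le\delta|\widehat X|$ hold in the real run. On that event,
$$(1+\delta)|\widehat X-X_T|\ge\langle z_K,X_T\rangle-\delta|X_T|\ge\sqrt d\,N^{-1/8}.$$
The $\mathbb L_2$ error is at least $\frac14\sqrt d\,N^{-1/8}$, which exceeds $\varepsilon$ for large $N$. More than $NK/8$ queries are therefore needed. ∎
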